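# Hidden Frequencies: The Cost of Training Neural Fields on Random Eigenfunction Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural fields on a $D$-fold product manifold can avoid the exponentially large tensor product basis by passing a random sample of its elements to a deep network. Depth is then expected to generate the omitted frequencies. We ask whether training can find them, and show that it fails even for a known density that depends on one coordinate.

On the torus, $O(D\log D)$ random sine-cosine pairs and two hidden layers of polynomial size and weights suffice to approximate every sparse trigonometric log-density. Yet, under the learning with errors assumption, no polynomial-time procedure finds a network of fixed depth and polynomial weights that noticeably improves on the uniform density. Unconditionally, unpenalized gradient training in the statistical query model needs $D^{(1/2-o(1))D}$ queries, and the exponent $1/2$ is optimal in that model. On products of spheres, separable and Haar-rotated encodings already fail at the level of representation.

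## 1 Introduction

We study neural density estimation on a product $\Omega=\mathcal M^D$ of closed Riemannian manifolds. Our concern is how the cost of training grows with the number of factors $D$.

Keeping $r$ Laplace–Beltrami eigenfunctions on each factor gives a tensor product basis of size $r^D$. The NeuroPMD estimator of Consagra, Gu and Zhang (2025), developed for brain connectivity data, replaces this basis by a uniform random sample of $K$ elements, called the *encoder*, and trains a sine network on top of it. For the torus, their Theorem 1 describes the frequencies of the network as integer combinations of the sampled ones. This suggests that depth makes up for the missing basis functions.

When $D$ is large, however, a typical sampled eigenfunction oscillates in a constant fraction of the coordinates. It is the simplest functions that must be rebuilt from the sample. This raises a question that appears not to have been asked: **can training find the low frequencies that the encoder leaves out?** Our test case is the von Mises density
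$$f_\star(x)\propto\exp(\cos 2\pi x_1),\qquad x\in\mathbb T^D=(\mathbb R/\mathbb Z)^D .$$
In the original coordinates, fitting $f_\star$ is a one-dimensional problem. We show that fitting it through the encoder is cryptographically hard.

### 1.1 Related Work

Random Fourier features (Rahimi and Recht, 2007) are a standard remedy for the slow learning of high frequencies by neural networks (Rahaman et al., 2019; Tancik et al., 2020). Yüce et al. (2022) describe the harmonics that later layers generate. Exponential lower bounds are known for *linear* combinations of random features (Yehudai and Shamir, 2019; Hsu et al., 2021), but they do not apply when a deep network is trained on the features.

A second line of work proves that networks are hard to learn, either for gradient methods (Shamir, 2018) or under lattice assumptions (Klivans and Sherstov, 2009; Song et al., 2021; Chen et al., 2022; Li et al., 2024; Qian, 2026). There the target is a secret member of a large class. Here it is fixed, smooth and may be known to the learner, and the architecture creates the difficulty.

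The closest work we know is that of Goldwasser et al. (2022), who plant backdoors in random Fourier feature models by tampering with the random frequencies. Our frequencies are sampled honestly, and the data point acts as the cryptographic secret.

We borrow three ideas. The digit decomposition in our reduction is due to Boneh et al. (2013). Answering statistical queries (Kearns, 1998) from a fixed reference law follows Blum et al. (1994). Our existence proof for short integer relations, the objects of Ajtai (1996), is a counting argument in the style of Erdős and Rényi (1965).

### 1.2 Our Contribution

NeuroPMD allows any rotation of the basis within each eigenspace. We treat three natural choices: no rotation, a Haar-random rotation, and the rotation to plane waves on the torus. With the first two, no network of moderate size and Lipschitz constant fits even a simple target (Proposition 1 and Theorem 1).

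Our main results concern plane waves.

- Small networks that fit the target exist (Theorem 2).
- Under the learning with errors assumption, no efficient procedure finds one, whatever its optimizer or roughness penalty (Theorem 3).
- Without that assumption, the statistical query complexity is $D^{(1/2+o(1))D}$ (Theorem 4 and Proposition 2). This exceeds the size $r^D$ of the basis that the encoder was meant to replace.

Section 2 sets up the model. Section 3 treats representation, Section 4 treats training, and Section 5 concludes. All proofs are in Supplemental Section S1.

## 2 Background and Models

### 2.1 Geometric Preliminaries

Let $\mathcal M$ be a closed, connected, homogeneous Riemannian manifold of positive dimension, such as a circle or a sphere. Volumes are normalized to one. Fix real orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots,\phi_{r-1}$, with $r\ge2$, that span a sum of complete eigenspaces. By homogeneity, the sum of their squares over each eigenspace is constant.

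Group the $r^D$ tensor products by eigenvalue into vectors $\psi_\lambda:\Omega\to\mathbb R^{s_\lambda}$. Then
$$\|\psi_\lambda(x)\|_2^2=s_\lambda\qquad\text{for all }x\in\Omega. \tag{1}$$
Given orthogonal matrices $A_\lambda$, the encoder $\eta:\Omega\to\mathbb R^K$ consists of $K$ entries of the vectors $A_\lambda\psi_\lambda$, drawn uniformly without replacement. It is *separable* if every $A_\lambda=I$. It is *Haar-rotated* if the $A_\lambda$ are independent and uniform on $SO(s_\lambda)$.

On $\mathbb T^D$, keep marginal frequencies up to $N\ge1$, so that $r=2N+1$. Let $W$ be a $K\times D$ matrix whose rows $w_1,\dots,w_K$ are independent and uniform on the box $\mathcal B=\{-N,\dots,N\}^D$. The *single* and *paired* plane-wave encoders have coordinates
$$\cos(2\pi w_k\cdot x-z_k\pi/2)\qquad\text{and}\qquad(\cos 2\pi w_k\cdot x,\ \sin 2\pi w_k\cdot x),$$
respectively, where the $z_k$ are independent fair bits.

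Up to signs and a scale factor, which the first layer absorbs, the single encoder is within total variation $O(K^2r^{-D})$ of the non-separable encoder of Consagra et al. (2025, Section S3.3). The paired encoder is the usual Fourier feature map, and it contains the single one. Our lower bounds apply to both, while our upper bounds use pairs.

### 2.2 Statistical Model and Problem Formulation

The log-density is modeled by $v=F\circ\eta$, where $F$ is the sine network
$$h^{(0)}=z,\qquad h^{(l)}=\sin\big(V^{(l)}h^{(l-1)}+b^{(l)}\big)\quad(1\le l<L),\qquad F(z)=V^{(L)}h^{(L-1)} .$$
The word "weights" includes the biases. Throughout, $\mathcal M$, the marginal basis and the depth $L$ are fixed, and $D\to\infty$.

For a true density $f$, we score $v$ by
$$\operatorname{Gain}_f(v)=\int fv-\log\int e^v .$$
This is the amount by which $e^v/\int e^v$ improves on the uniform density in Kullback–Leibler divergence from $f$. The best possible gain for $f_\star$ is $0.210\ldots$, in every dimension. By Jensen's inequality,
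$$\operatorname{Gain}_f(v)\le\int (f-1)v. \tag{2}$$

Most of our lower bounds hold for every density in the following class.

**Definition 1.** Let $0<\beta<1$. The density of $X\in\Omega$ is *$\beta$-diffuse* if $X$ can be coupled with a random set $S\subseteq\{1,\dots,D\}$ so that $\mathbb P(|S|<\beta D)\le e^{-\beta D}$ and, given $S$ and $X_{S^c}$, the block $X_S$ is uniform.

The uniform density and $f_\star$ are $\tfrac12$-diffuse. A product of marginals bounded below by $\mu$ is $(\mu/8)$-diffuse: make each coordinate uniform with probability $\mu$ and apply Chernoff's bound.

The class is closed under mixtures. It therefore contains all mixtures of wrapped normals with covariances at least $\sigma^2I$, with $\beta$ depending only on $\sigma$, since these are mixtures of products of one-dimensional wrapped normals. Such mixtures are the targets in the simulations of Consagra et al. (2025).

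With a plane-wave encoder, $v(x)=G(Wx)$ for a function $G$ on $\mathbb T^K$, which we call the *head*. Write $\|s\|$ for the distance from $s$ to $\mathbb Z$, and let
$$\mathcal G_\Lambda=\Big\{g:\mathbb T^K\to[-\Lambda,\Lambda]\ :\ |g(y)-g(y')|\le\Lambda\sum_k\|y_k-y_k'\|\Big\}.$$
If $K$, the widths and the weights are polynomial in $D$, then the head lies in $\mathcal G_\Lambda$ for a polynomial $\Lambda$. We use the notation
$$\langle g\rangle_f=\int g(Wx)f(x)\,dx,\qquad \bar g=\int_{\mathbb T^K}g .$$

## 3 Representation Properties of the Encoded Field

### 3.1 Separable and Haar-Rotated Encodings

The separable encoder has a problem of scale. Although its coordinates have unit $L^2$ norm, they are exponentially small on most of $\Omega$.

**Proposition 1.** *Let $\eta$ be separable and let $f$ be $\beta$-diffuse. There is $c>0$, depending only on $\beta$ and the marginal basis, such that the following holds with probability at least $1-4e^{-cD}$. For every $\Lambda$ and every $\Lambda$-Lipschitz $F:\mathbb R^K\to\mathbb R$,*
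$$\operatorname{Gain}_f(F\circ\eta)\le\Lambda Ke^{-cD}.$$

A random rotation removes this problem, but then the network needs exponentially many parameters.

**Theorem 1.** *Let $\eta$ be Haar-rotated, fix $\epsilon>0$, and let $K,\Lambda,1/\delta\le e^{o(D)}$. Fix an architecture with $P$ parameters, and let $f$ be a density with*
$$P\,\|f\|_{L^2}^2\le r^{(1-\epsilon)D}.$$
*With probability $1-o(1)$, every choice of weights in $[-e^D,e^D]$ for which $F$ is $\Lambda$-Lipschitz satisfies $\operatorname{Gain}_f(F\circ\eta)\le\delta$.*

Thus a fixed smooth density on the first factor of $(\mathbb S^2)^D$ requires $r^{(1-o(1))D}$ parameters, essentially as many as the full basis.

### 3.2 Plane-Wave Encodings

For paired plane waves, depth does recover the omitted frequencies. Put $K_0=\lceil16D\log_2D\rceil$.

**Theorem 2.** *For every $a\ge1$ there is $a'$ such that the following holds for large $D$ and $K\ge K_0$, with probability at least $1-e^{-K_0/32}$ over $W$. For every function*
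$$v(x)=\sum_{j=1}^Ja_j\cos(2\pi u_j\cdot x+b_j),\qquad u_j\in\mathbb Z^D,\qquad J,\ \sum_j|a_j|,\ \max_j\|u_j\|_1\le D^a,$$
*there is a sine network $F$ on the paired encoder, with $L=3$ and with hidden widths and weights at most $D^{a'}$, such that $\|F\circ\eta-v\|_\infty\le D^{-a}$.*

If $f\propto e^v$, the resulting density is within Kullback–Leibler divergence $2D^{-a}$ of $f$. The construction is explicit once short integer solutions of $W^\top c=\mathbf e_d$ are known for $d=1,\dots,D$. The next section shows that no efficient procedure gets around the search for them.

## 4 Estimation and Computational Limits

### 4.1 Polynomial-Time Training

Call a sequence *negligible* if it decays faster than every inverse polynomial. We use the decision form of the learning with errors (LWE) assumption.

**Assumption LWE.** Fix an integer $b\ge1$ and a polynomial $K(m)$. Let $q$ be the least power of $r$ with $q\ge m^{b+1}$, and let $\alpha=m^{-b}$. Draw $\mathsf A\in\mathbb Z_q^{K\times m}$, $\mathsf s\in\mathbb Z_q^m$ and $U\in\mathbb T^K$ uniformly, and draw $\xi\sim N(0,\alpha^2I_K)$, all independently. For every such choice of $b$ and $K$, polynomial-size circuits have negligible advantage in distinguishing
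$$(\mathsf A,\ \mathsf A\mathsf s/q+\xi \bmod 1)\qquad\text{from}\qquad(\mathsf A,\ U).$$

Real numbers are given to polynomially many bits. The assumption follows from the worst-case hardness, for quantum circuits, of approximating standard lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017).

An *efficient procedure* is a randomized polynomial-time algorithm that receives $W$, polynomially many observations from $f$, and any side information of polynomial length that is independent of $W$. It returns a description of a head $G\in\mathcal G_\Lambda$, from which $G$ can be evaluated to accuracy $2^{-D}$ in polynomial time.

**Theorem 3.** *Assume LWE. Let $K$ and $\Lambda$ be polynomially bounded in $D$, and let $f=f_D$ be any sequence of $\beta$-diffuse densities on $\mathbb T^D$. For every efficient procedure and every fixed $k$, the probability that its output satisfies*
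$$\operatorname{Gain}_f\big(G(W\,\cdot)\big)>D^{-k}$$
*is negligible.*

The procedure sees the raw observations and the frequencies, and it may know $f$. In particular, the theorem covers Algorithm 1 of Consagra et al. (2025) run for polynomial time, including its Laplace–Beltrami penalty and hyperparameter search. To apply it, replace the output by zero whenever a weight exceeds a prescribed polynomial bound. Combining Theorems 2 and 3 gives the following gap.

**Corollary 1.** *Assume LWE, and use the paired encoder with polynomially bounded $K\ge K_0$. With probability $1-o(1)$, some network with two hidden layers, polynomial size and polynomial weights has gain at least $0.2$ for $f_\star$. Every efficient procedure has gain $o(1)$ with probability $1-o(1)$.*

**Remark 1.** The Lipschitz bound is what lets us introduce the noise $\xi$. Lattice reduction solves related problems when the noise is exponentially small (Song et al., 2021), and we make no claim about exponentially steep heads.

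### 4.2 Gradient-Based Training

We now drop the cryptographic assumption. A *query learner* with tolerance $\rho$ does not see $W$. It adaptively submits functions $g\in\mathcal G_\Lambda$ and receives estimates of $\langle g\rangle_f$ and $\langle g\rangle_1$. An answer is *valid* if both estimates are within $\rho$ of the truth. The learner finally returns a head $G\in\mathcal G_\Lambda$.

This is the standard model of gradient training at limited precision (Abbe et al., 2021). The unpenalized NeuroPMD objective has partial derivatives
$$\langle\partial_\theta G\rangle_f-\langle e^G\partial_\theta G\rangle_1 .$$
A gradient step therefore costs two queries per parameter, provided these integrands lie in $\mathcal G_\Lambda$. They do, with $\log\Lambda=O(\ell)$, as long as $K$, the widths, the weights and $e^G$ are at most $e^\ell$.

**Theorem 4.** *Let $f$ be $\beta$-diffuse with $f\le e^{BD}$, where $B\ge0$. Suppose that $K,\Lambda,1/\rho\le e^\ell$ with $1\le\ell\le\beta D/8$, and put $\nu=D/\ell$. There is $C=C(N,\beta,B)$ such that, for every query learner making at most $T$ queries, the following holds with probability at least*
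$$1-4e^{-\beta D/4}-2(T+1)\Big(\frac{C\log\nu}{\nu}\Big)^{D/2}.$$
*It is valid to answer each query $g$ by $(\bar g,\bar g)$, and the head returned under these answers has gain at most $2\rho$.*

These answers depend on neither $f$ nor $W$, so the whole training trajectory is independent of the target. For polynomial $K$, $\Lambda$ and $1/\rho$, a larger gain requires
$$T\ge\big(D/(C'\log^2D)\big)^{D/2}.$$
The bound remains superexponential whenever these three quantities are $e^{o(D)}$. The next result shows that the exponent $1/2$ is optimal.

**Proposition 2.** *Let $f=f_\star$, $K\ge K_0$, $\Lambda\ge2\pi(\lceil\log D\rceil+4)$ and $\rho\le1/10$. There are $C=C(N)$ and a query learner that, with probability $1-o(1)$ and under any valid answers, returns $G$ with $G(Wx)=\cos2\pi x_1$ after at most $(CD\log^3D)^{D/2}$ queries.*

**Remark 2.** Theorem 4 allows weight decay, or any other penalty that depends only on the parameters. It does not cover the Laplace–Beltrami penalty, which reveals $WW^\top$. For that penalty we rely on Theorem 3.

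## 5 Conclusion

Uniform subsampling of the tensor product basis makes each gradient step cheap, but it does not remove the curse of dimensionality from training. With paired plane waves, the low frequencies are present in small networks and are hard to find. With separable or Haar-rotated encodings, networks of moderate size and Lipschitz constant do not contain them. These results are asymptotic in $D$, and they do not conflict with the good performance reported for two and four factors.

The proofs suggest an inexpensive change: always include the marginal eigenfunctions in the encoder. On the torus, adding $\mathbf e_1,\dots,\mathbf e_D$ to the rows of $W$ makes the networks of Theorem 2 explicit, and our lower bounds no longer apply.

We leave two questions open. Does Theorem 2 hold for the single plane-wave encoder? Is there an unconditional lower bound for training with the Laplace–Beltrami penalty?

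## References

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.

Ajtai, M. (1996). Generating hard instances of lattice problems. *STOC*.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Boneh, D., Lewi, K., Montgomery, H., and Raghunathan, A. (2013). Key homomorphic PRFs and their applications. *CRYPTO*.

Chen, S., Gollakota, A., Klivans, A., and Meka, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.

Consagra, W., Gu, Z., and Zhang, Z. (2025). NeuroPMD: Neural fields for density estimation on product manifolds. arXiv:2501.02994.

Erdős, P. and Rényi, A. (1965). Probabilistic methods in group theory. *J. Analyse Math.*, 14.

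Goldwasser, S., Kim, M., Vaikuntanathan, V., and Zamir, O. (2022). Planting undetectable backdoors in machine learning models. *FOCS*.

Hsu, D., Sanford, C., Servedio, R., and Vlatakis-Gkaragkounis, E.-V. (2021). On the approximation power of two-layer networks of random ReLUs. *COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45.

Klivans, A. and Sherstov, A. (2009). Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 75.

Li, S., Zadik, I., and Zampetakis, M. (2024). On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Peikert, C., Regev, O., and Stephens-Davidowitz, N. (2017). Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*.

Qian, C. (2026). Information loss is all you need: $TC^0$ pseudorandomness from worst-case lattices. arXiv:2611.05136.

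Rahaman, N., et al. (2019). On the spectral bias of neural networks. *ICML*.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56.

Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *JMLR*, 19.

Song, M. J., Zadik, I., and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Tancik, M., et al. (2020). Fourier features let networks learn high frequency functions in low dimensional domains. *NeurIPS*.

Yehudai, G. and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.

Yüce, G., Ortiz-Jiménez, G., Besbinar, B., and Frossard, P. (2022). A structured dictionary perspective on implicit neural representations. *CVPR*.

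---

# SUPPLEMENTAL MATERIAL

## S1 Proofs

The Fejér kernel $\Phi_n$ is a probability density on $\mathbb T$ and a trigonometric polynomial of degree $n$. It satisfies $\Phi_n(s)\le1/(4n\|s\|^2)$, so the Cauchy–Schwarz inequality gives
$$\int_{\mathbb T}\|s\|\,\Phi_n(s)\,ds\le\frac1{2\sqrt n}. \tag{S.1}$$

### S1.1 Proposition 1

*Proof.* Put $a(x)=r^{-1}\sum_i|\phi_i(x)|$ on $\mathcal M$. Since $\sum_i\phi_i^2=r$, we have $a\le1$. The function $\phi_1$ has mean zero, so it vanishes somewhere and $|\phi_1|$ is not constant. Hence $\int|\phi_1|<1$, and so $\gamma:=\int a<1$.

Each coordinate of $\eta$ is a uniformly chosen tensor product. For $X\sim f$, Definition 1 gives
$$\mathbb E|\eta_k(X)|=\mathbb E\prod_da(X_d)\le\mathbb E\gamma^{|S|}\le\gamma^{\beta D}+e^{-\beta D}\le2e^{-2cD},$$
where $2c=\beta\min\{1,\log(1/\gamma)\}$. The same bound holds for the uniform density. By Markov's inequality, $\int\|\eta\|_1(f+1)\le Ke^{-cD}$ with probability at least $1-4e^{-cD}$. On this event, (2) gives
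$$\operatorname{Gain}_f(F\circ\eta)\le\int(f-1)\big(F\circ\eta-F(0)\big)\le\Lambda Ke^{-cD}.\qquad\square$$

### S1.2 Theorem 1

We use the following inequality (Meckes, 2019, Theorem 5.17). Let $A_1,\dots,A_j$ be independent and uniform on special orthogonal groups of matrices of size at least $s$. If $\mathcal I$ is $\omega$-Lipschitz for the $\ell^2$-sum of the Hilbert–Schmidt metrics, then
$$\mathbb P(\mathcal I\ge\mathbb E\mathcal I+t)\le e^{-(s-2)t^2/(24\omega^2)} .$$

*Proof.* There are at most $(D+1)^r$ distinct eigenvalues. Put
$$s_*=\frac{r^D}{KD(D+1)^r}=r^{D-o(D)}.$$
With probability at least $1-1/D$, all $K$ sampled positions lie in blocks with $s_\lambda\ge s_*$. Condition on such positions.

For a fixed $\Lambda$-Lipschitz $F$, regard $\mathcal I_F=\int(f-1)F\circ\eta$ as a function of the rotations of the sampled blocks. By (1), the vectors $A_\lambda\psi_\lambda(x)$ are independent and uniform on spheres whose radii do not depend on $x$. Hence $\mathbb EF(\eta(x))$ is constant in $x$, and $\mathbb E\mathcal I_F=0$.

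By orthonormality, two choices of rotations satisfy $\|\eta-\eta'\|_{L^2}^2\le\sum_\lambda\|A_\lambda-A_\lambda'\|_{HS}^2$. By Cauchy–Schwarz, $\mathcal I_F$ is therefore $\Lambda\|f\|_{L^2}$-Lipschitz, and
$$\mathbb P(\mathcal I_F\ge\delta/2)\le\exp\Big(-\frac{(s_*-2)\delta^2}{96\Lambda^2\|f\|_{L^2}^2}\Big)\le\exp\big(-P\,r^{\epsilon D-o(D)}\big).$$

By (1), the encoder always takes values in the ball of radius $r^{D/2}$. The depth is fixed and $P\le r^D$, so on this ball $F(z)$ is an $e^{O(D)}$-Lipschitz function of the weights. We can therefore choose $e^{O(DP)}$ admissible networks such that every admissible network is uniformly within $\delta/4$ of one of them on the ball.

By a union bound, with probability $1-o(1)$ all the chosen networks have $\mathcal I_F<\delta/2$. Since $\int|f-1|\le2$, every admissible network then has $\mathcal I_F\le\delta$. Apply (2). $\square$

### S1.3 Theorem 2

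**Lemma S1.** *For large $D$, with probability at least $1-e^{-K_0/32}$, every coordinate vector $\mathbf e_d$ equals $\sum_{k\le K_0}c_kw_k$ for some $c\in\{-2,\dots,2\}^{K_0}$.*

*Proof.* Let $\Sigma_k$ be the set of combinations of $w_1,\dots,w_k$ with coefficients in $\{-1,0,1\}$. Call $k$ *new* if $w_k\notin\Sigma_{k-1}$.

The subset sums of the rows with new indices are distinct. Indeed, if two coincided, the largest index in the symmetric difference would not be new. These sums lie in $[-NK_0,NK_0]^D$, so the number of new indices up to $K_0$ is at most $D\log_2(2NK_0+1)\le K_0/8$.

Let $I_k=1$ if $k$ is new or $\Sigma_{k-1}$ contains more than three quarters of $\mathcal B$, and let $I_k=0$ otherwise. Given the earlier rows, $I_k=1$ with probability at least $1/4$. By Chernoff's bound, $\sum_{k\le K_0}I_k>K_0/8$ with probability at least $1-e^{-K_0/32}$. In that case $\Sigma_{K_0}$ contains more than three quarters of $\mathcal B$.

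There are $(1-1/r)|\mathcal B|\ge\frac23|\mathcal B|$ pairs $(u,u+\mathbf e_d)$ in $\mathcal B$. Fewer than $\frac12|\mathcal B|$ of them have a member outside $\Sigma_{K_0}$. Hence $\mathbf e_d\in\Sigma_{K_0}-\Sigma_{K_0}$ for every $d$. $\square$

*Proof of Theorem 2.* Work on the event of Lemma S1, and use only the first $K_0$ rows of $W$. Then $u_j=W^\top c_j$ with $\|c_j\|_1\le2K_0D^a$. Thus $v(x)=\sum_ja_j\cos(2\pi c_j\cdot y+b_j)$, where $y=Wx$. We may take $b_j\in[0,2\pi)$.

The phases $y_k$ have no continuous real lift, so we average over the position of the cut. For $h=1,\dots,H$, define $\ell_h:\mathbb T\to[0,2]$ by $\ell_h(s)=s$ on $[h/H,\,1+(h-1)/H]$, with linear interpolation on the remaining open arc. Each $\ell_h$ is $H$-Lipschitz.

The $H$ open arcs are disjoint. For any $y$, all but at most $K_0$ values of $h$ therefore satisfy $\ell_h(y_k)\equiv y_k \pmod 1$ for every $k\le K_0$. It follows that
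$$\Big|v(x)-\sum_{j,h}\frac{a_j}H\cos\Big(2\pi\sum_kc_{jk}\ell_h(y_k)+b_j\Big)\Big|\le\frac{2K_0D^a}H. \tag{S.2}$$

Next define a function on the plane by
$$S_h(t\cos2\pi s,\,t\sin2\pi s)=(1-2|t-1|)_+\,\ell_h(s),\qquad t\ge0.$$
It is bounded by $2$, is $O(H)$-Lipschitz, and vanishes outside the disc of radius $3/2$. Extend it periodically from $[-2,2]^2$, and let $\tilde S_h$ be its Fejér mean of degree $n$ in each variable. By (S.1), $\|S_h-\tilde S_h\|_\infty=O(H/\sqrt n)$. Moreover, $\tilde S_h(z)$ is a linear combination, with bounded coefficients, of the sine units
$$\sin(\tfrac\pi2\,p\cdot z)\quad\text{and}\quad\sin(\tfrac\pi2\,p\cdot z+\tfrac\pi2),\qquad p\in\{-n,\dots,n\}^2.$$

Let the first hidden layer apply these units to each encoder pair $\eta_k=(\cos2\pi y_k,\sin2\pi y_k)$, for $k\le K_0$. Let the second hidden layer consist of the $JH$ units
$$\sin\Big(2\pi\sum_kc_{jk}\tilde S_h(\eta_k)+b_j+\frac\pi2\Big),$$
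with output weights $a_j/H$. By (S.2), the uniform error is at most
$$\frac{2K_0D^a}{H}+O\Big(\frac{K_0D^{2a}H}{\sqrt n}\Big).$$
Choosing $H$ and then $n$ as large enough powers of $D$ makes this at most $D^{-a}$. All hidden widths and weights are polynomial in $D$. $\square$

### S1.4 Theorem 3

*Proof.* Let $G$ be the returned head. For $f'\in\{f,1\}$, put $\delta_{f'}=\langle G\rangle_{f'}-\bar G$. By (2), the gain is at most $\delta_f-\delta_1$. By Markov's inequality, it suffices to show that $\mathbb E\delta_{f'}^2$ is negligible for both choices of $f'$. Both are $\beta$-diffuse.

**Step 1: a test statistic.** Given $(W,y)$, run the procedure on $W$ and fresh observations from $f$ to obtain $G$. Draw $X'\sim f'$ and a uniform $U'\in\mathbb T^K$, and set
$$Z(W,y)=\big(G(WX')-G(U')\big)\,G(y).$$
Then $|Z|\le2\Lambda^2$, and $Z$ is $2\Lambda^2$-Lipschitz in $y$. Let $X\sim f'$ and a uniform $U\in\mathbb T^K$ be independent of everything else. Conditioning on $W$ and $G$ gives
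$$\mathbb EZ(W,WX)-\mathbb EZ(W,U)=\mathbb E\delta_{f'}^2 .$$

Fix $b$, and put $m=\lfloor\sqrt D\rfloor$ and $\alpha=m^{-b}$. Let $\xi\sim N(0,\alpha^2I_K)$ be independent of the rest. The Lipschitz bound gives
$$\mathbb E\delta_{f'}^2\le\big|\mathbb EZ(W,WX+\xi)-\mathbb EZ(W,U)\big|+2\Lambda^2K\alpha. \tag{S.3}$$

**Step 2: embedding an LWE instance.** Let $q=r^j$ be the modulus in the assumption. Since $j=O(\log D)$, we have $mj\le\beta D$ for large $D$.

Given a challenge $(\mathsf A,y)$, draw $(S,X^1)$ from the coupling of Definition 1 for $f'$. Except with probability $e^{-\beta D}$ we have $|S|\ge mj$. In that case, label the first $mj$ elements of $S$ by the pairs $(l,i)$ with $1\le l\le m$ and $0\le i<j$.

Each entry of $\mathsf A$ has a unique balanced expansion
$$\mathsf A_{kl}\equiv\sum_{i=0}^{j-1}W_{k,(l,i)}\,r^i\pmod q,\qquad W_{k,(l,i)}\in\{-N,\dots,N\}.$$
These digits are independent and uniform. Fill the other columns of $W$ with independent uniform digits. Then $W$ has the law of the encoder matrix and is independent of $(S,X^1)$. Output the pair $(W,\,y+WX^1)$.

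If $y$ is uniform, this pair has the law of $(W,U)$.

Suppose instead that $y=\mathsf A\mathsf s/q+\xi$. Let $X^0$ have coordinates $X^0_{(l,i)}=r^i\mathsf s_l/q$, and zeros elsewhere. Then $\mathsf A\mathsf s/q\equiv WX^0\pmod1$, so the output is $(W,\,W(X^0+X^1)+\xi)$. The vector $X^0$ is supported on $S$, and $X^1_S$ is uniform given $W,\mathsf s,\xi,S$ and $X^1_{S^c}$. Adding $X^0$ therefore leaves the joint law of $(W,\xi,X^1)$ unchanged. Thus the output has the law of $(W,WX+\xi)$.

In both cases the stated law is correct up to total variation $e^{-\beta D}$.

**Step 3: the distinguisher.** Apply $Z$ to the output of Step 2, and accept with probability $\frac12+Z/(4\Lambda^2)$.

The pair $(S,X^1)$, the point $X'$, the training observations and the side information are independent of the challenge. By averaging, they can be fixed without reducing the advantage and built into a circuit. Rounding to polynomially many bits changes the acceptance probability by an exponentially small amount, because $G$ is Lipschitz. The circuit has size polynomial in $m$.

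Assumption LWE now shows that the first term on the right of (S.3) is negligible. The second term is $2\Lambda^2Km^{-b}$, and $b$ is arbitrary. Hence $\mathbb E\delta_{f'}^2$ is negligible. $\square$

### S1.5 Theorem 4

The main step is a bound for one fixed query.

**Lemma S2.** *Under the hypotheses of Theorem 4, there is an event $\mathcal E_f$, determined by $W$, with $\mathbb P(\mathcal E_f^c)\le2e^{-\beta D/4}$ and the following property. For every fixed $g\in\mathcal G_\Lambda$,*
$$\mathbb P\big(\mathcal E_f\cap\{|\langle g\rangle_f-\bar g|>\rho\}\big)\le(C\log\nu/\nu)^{D/2}.$$

*Proof.* Note that $\nu\ge8$.

**Step 1: smoothing.** Let $n=\lceil e^{7\ell}\rceil$ and $R=2n+1$. Then $R\le e^{8\ell}$ and $KR\le e^{9\ell}$. Let $g_n=g*\Phi_n^{\otimes K}$. Its spectrum lies in $\{-n,\dots,n\}^K$, its mean is $\bar g$, and $|g_n|\le\Lambda$. By (S.1),
$$\|g-g_n\|_\infty\le\frac{\Lambda K}{2\sqrt n}\le\frac\rho3 .$$

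Write $|c|_0$ for the number of nonzero entries of $c$. Put $t=\lfloor\beta\nu/36\rfloor$ and
$$\mathcal C=\{c\in\{-n,\dots,n\}^K:1\le|c|_0\le t\},\qquad\text{so that}\qquad|\mathcal C|\le(KR)^t\le e^{\beta D/4}.$$
Decompose $g_n=\bar g+g_{\rm lo}+h$, where $g_{\rm lo}$ has spectrum in $\mathcal C$ and $h$ has spectrum in $\{|c|_0>t\}$. Every Fourier coefficient of $g_n$ has modulus at most $\Lambda$. Therefore
$$\sum_c|\hat h(c)|^2\le\Lambda^2,\qquad\|h\|_\infty\le3\Lambda e^D. \tag{S.4}$$

**Step 2: terms involving few features.** Let $\varphi(u)=\mathbb Ee^{2\pi iu\cdot X}$ for $X\sim f$. Definition 1 gives $|\varphi(u)|\le\mathbb P(u_d=0\text{ for all }d\in S)$.

For fixed $c\ne0$, the coordinates of $W^\top c$ are independent, and each vanishes with probability at most $1/r$. Since $r\ge3$,
$$\mathbb E_W|\varphi(W^\top c)|\le\mathbb Er^{-|S|}\le2e^{-\beta D}.$$
Let $\mathcal E_f$ be the event that $\sum_{c\in\mathcal C}|\varphi(W^\top c)|\le e^{-\beta D/2}$. It does not depend on $g$, and Markov's inequality gives $\mathbb P(\mathcal E_f^c)\le2e^{-\beta D/4}$. On $\mathcal E_f$,
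$$|\langle g_{\rm lo}\rangle_f|\le\Lambda e^{-\beta D/2}\le e^{-3\ell}\le\rho/3 .$$

**Step 3: terms involving many features.** Define
$$\chi(s)=\frac1r\sum_{j=-N}^Ne^{2\pi ijs},\qquad\kappa(x)=\prod_{d=1}^D\chi(x_d).$$
For $x,x'\in\mathbb T^D$, let $\Gamma$ be the $R\times R$ matrix with entries $\Gamma_{jj'}=\kappa(jx-j'x')$, for $|j|,|j'|\le n$. Since the rows of $W$ are independent,
$$Q(x,x'):=\mathbb E_W\,h(Wx)h(Wx')=\sum_{c,c'}\hat h(c)\overline{\hat h(c')}\prod_{k=1}^K\Gamma_{c_kc_k'} .$$
We also have $\mathbb E_W\langle h\rangle_f^2=\iint f(x)f(x')Q(x,x')\,dx\,dx'$.

Put $\sigma=\nu^{-18\ell/\beta}$ and $\varepsilon=\sigma^2/(RK)$. Call $(x,x')$ *regular* if every entry of $\Gamma$ other than $\Gamma_{00}=1$ has modulus at most $\varepsilon$.

For a regular pair, write $\Gamma=\Sigma\tilde\Gamma\Sigma$, where $\Sigma$ is diagonal with $\Sigma_{00}=1$ and all other diagonal entries equal to $\sigma$. Then $\tilde\Gamma_{00}=1$, and the other entries of $\tilde\Gamma$ have modulus at most $1/(RK)$. In operator norm, $\|\tilde\Gamma\|\le1+1/K$, and so $\|\tilde\Gamma^{\otimes K}\|\le e$. By (S.4) and $t+1\ge\beta\nu/36$,
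$$|Q(x,x')|\le e\sum_c\sigma^{2|c|_0}|\hat h(c)|^2\le e\Lambda^2\sigma^{2(t+1)}\le e\Lambda^2\nu^{-D}. \tag{S.5}$$

It remains to bound the measure of the irregular pairs. Combining two adjacent terms of $\chi$ and bounding the others by one gives
$$|\chi(s)|\le1-\frac2r\big(1-|\cos\pi s|\big)\le e^{-4\|s\|^2/r}.$$
Hence $\int|\chi|^p\le\sqrt{r/p}$ for every $p>0$.

If $(j,j')\ne(0,0)$, then $jx-j'x'$ is uniform on $\mathbb T^D$ when $(x,x')$ is uniform. By Markov's inequality and a union bound, the irregular pairs have Lebesgue measure at most $R^2\varepsilon^{-p}(r/p)^{D/2}$. Take $p=D/\log(1/\varepsilon)$. Since
$$\log(1/\varepsilon)\le9\ell+\frac{36\ell\log\nu}{\beta}\le\frac{45\ell\log\nu}{\beta},$$
this measure is at most
$$R^2e^D\Big(\frac{45\,r\log\nu}{\beta\nu}\Big)^{D/2}. \tag{S.6}$$

On irregular pairs, (S.4) gives $f(x)f(x')|Q(x,x')|\le9\Lambda^2e^{2(B+1)D}$. Each of $\Lambda$, $R$ and $1/\rho$ is at most $e^D$. Combining (S.5) and (S.6) with Chebyshev's inequality therefore yields
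$$\mathbb P\big(|\langle h\rangle_f|>\rho/3\big)\le9\rho^{-2}\,\mathbb E_W\langle h\rangle_f^2\le(C\log\nu/\nu)^{D/2},$$
with $C=C(N,\beta,B)$. Together with Steps 1 and 2, this proves the lemma. $\square$

*Proof of Theorem 4.* Fix the learner's internal randomness, and answer each query $g$ by $(\bar g,\bar g)$. The resulting queries and the returned head $G$ form a list of at most $T+1$ elements of $\mathcal G_\Lambda$. This list does not depend on $W$.

Apply Lemma S2 to each element, once for $f$ and once for the uniform density. The exceptional events $\mathcal E_f^c$ and $\mathcal E_1^c$ are each counted only once. With the stated probability, every $g$ in the list satisfies $|\langle g\rangle_f-\bar g|\le\rho$ and $|\langle g\rangle_1-\bar g|\le\rho$. All the answers are then valid, and by (2) the gain is at most $\langle G\rangle_f-\langle G\rangle_1\le2\rho$. $\square$

### S1.6 Proposition 2

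*Proof.* Use only the first $K_0$ rows of $W$. Put $M=\lceil\log D\rceil+4$ and $\mathcal P=\{1,\dots,M\}^{K_0}$. In each round, the learner draws $c',c''$ independently and uniformly from $\mathcal P$, sets $c=c'-c''$, and queries $g(y)=\cos(2\pi c\cdot y)$. This function lies in $\mathcal G_\Lambda$. The learner stops and returns $g$ when the estimate of $\langle g\rangle_{f_\star}$ falls in $[0.3,0.6]$.

If $W^\top c=j\mathbf e_1$ for an integer $j$, then $\langle g\rangle_{f_\star}=I_{|j|}(1)/I_0(1)$, where $I_j$ is the modified Bessel function. Otherwise $\langle g\rangle_{f_\star}=0$. The ratio equals $1$ for $j=0$, equals $0.446\ldots$ for $|j|=1$, and is less than $0.11$ for $|j|\ge2$. Under any valid answers, the learner therefore stops exactly when $W^\top c=\pm\mathbf e_1$. In that case $g(Wx)=\cos2\pi x_1$.

On the event of Lemma S1, fix $c^*$ with $W^\top c^*=\mathbf e_1$ and $\|c^*\|_\infty\le2$. Let $\mathcal P'=\mathcal P\cap(\mathcal P+c^*)$, which is again a box. Both $c'$ and $c''+c^*$ lie in $\mathcal P'$ with probability at least
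$$(1-2/M)^{2K_0}\ge e^{-8K_0/M}=e^{-O(D)}.$$
Given this event, they are independent and uniform on $\mathcal P'$. The round succeeds if they have the same image under $W^\top$.

For $\tilde c$ uniform on $\mathcal P'$, each coordinate of $W^\top\tilde c$ has variance at most $K_0N^2M^2$. By Markov's inequality, at least half the mass of $W^\top\tilde c$ lies in a Euclidean ball of radius $NM\sqrt{2DK_0}$. By volume comparison, this ball contains at most $(C_1M\sqrt{K_0})^D$ integer points, where $C_1=C_1(N)$. By Cauchy–Schwarz, two independent copies of $W^\top\tilde c$ coincide with probability at least $\frac14(C_1M\sqrt{K_0})^{-D}$.

Since $M^2K_0=O(D\log^3D)$, each round succeeds with probability at least $(C_2D\log^3D)^{-D/2}$. Running $D$ times the reciprocal of this many rounds, which is at most $(CD\log^3D)^{D/2}$, leaves a failure probability of at most $e^{-D}$. $\square$
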